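# A Generation Theorem for Continuous Quasimonotone Operators in Hilbert Spaces and Its Multilevel Converse in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal monotone operators are the generators of nonexpansive semigroups. We prove a counterpart of this correspondence for quasimonotone operators, without any Lipschitz condition. For a continuous quasimonotone operator on a closed convex subset of a real Hilbert space, the projected dynamical system has a local trajectory from every point. This trajectory is unique until it meets a solution of the variational inequality. Any two trajectories can be re-timed so that their distance never increases. In $\mathbb R^d$ we prove a converse that assumes no differentiability. A continuous semiflow on a closed convex set has this contraction property if and only if, away from its rest points, it follows a hierarchy of at most $d$ quasimonotone fields of pointed cones, each posed on the dual solution set of the preceding one. The bound $d$ is attained, and this converse fails in infinite dimensions. Finally, the self-adaptive Tseng method with step parameters and perturbations of total size $h$ follows a given compact piece of trajectory within $O(\sqrt h)$, as long as the operator is bounded along the iterates. The estimate involves no modulus of continuity, and its order is optimal.

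2020 *Mathematics Subject Classification.* 47H05, 47H20, 47J20, 34G25.

*Key words and phrases.* quasimonotone operator; projected dynamical system; Kōmura theorem; bilevel variational inequality; Tseng method.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:K\to H$ be continuous. The solution sets of the variational inequality problem and of its dual are
$$VI(K,T)=\{y\in K:\langle Ty,x-y\rangle\ge0\ \ \forall x\in K\},$$
$$S_D=\{y\in K:\langle Tx,x-y\rangle\ge0\ \ \forall x\in K\}.$$
We always have $S_D\subset VI(K,T)$. Equality holds for pseudomonotone $T$, but can fail for quasimonotone $T$. In a *bilevel* problem, a second variational inequality is posed over the solutions of the first.

Ofem, Moshokoa, Kekana and Maharaj [21] recently considered a bilevel split problem with quasimonotone lower-level operators, and carried out their analysis over the dual solution sets. Their aim was to remove Lipschitz continuity from self-adaptive methods of the type studied in [16]. Global or local Lipschitz conditions are also used in recent work on monotone and hierarchical problems [3, 22].

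The main device in [21] is Vanderbei's inequality $\|Tx-Ty\|\le D\|x-y\|+\epsilon$ for uniformly continuous maps [24]. Its additive term cannot in general be absorbed into a fixed multiple of $\|x-y\|$, so it does not by itself keep the step sizes away from zero. One therefore has to understand the small-step limit, which is formally the projected dynamical system
$$-\dot u(t)\in Tu(t)+N_K(u(t)),\qquad u(0)=x\in K. \tag{1.1}$$
Here $N_K$ is the normal cone. Continuity alone gives neither uniqueness nor, in infinite dimensions, existence [10].

The known theory covers three situations.

For Lipschitz $T$, problem (1.1) is well posed [6]; see [4] for a related pseudomonotone system. For $C^1$ fields, contraction of neighboring orbits after a change of time is a classical idea [11, 18]. Its hypothesis is positivity of the Jacobian on the hyperplane orthogonal to the field. This is also the first-order condition for generalized monotonicity [12].

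For gradients of quasiconvex functions, the sublevel sets provide a common clock for all trajectories. Descent curves can then be treated through Moreau's sweeping process [20] or geometrically [9, 17].

For monotone operators, the theory is complete. By the theorems of Kōmura [14, 15] and Crandall and Pazy [8], maximal monotone operators correspond exactly to continuous nonexpansive semigroups on closed convex sets. Crandall and Liggett [7] proved a square-root error bound for the implicit discretization.

A general quasimonotone operator has no Jacobian and no sublevel sets, and its flow need not be nonexpansive. We therefore ask:

*Does quasimonotonicity, with no Lipschitz condition, determine the motion (1.1), and which motions arise from quasimonotone operators?*

Both parts are answered through one property of a semiflow $\Phi$:
$$\min_{s,t\ge0,\ s+t=r}\|\Phi_sx-\Phi_ty\|\le\|x-y\|\qquad\text{for all }x,y\in K,\ r\ge0. \tag{1.2}$$
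We call such a semiflow *asynchronously nonexpansive*. Ordinary nonexpansiveness requires the choice $s=t$ to work.

Our results are the following.

- **Generation (Theorem 3.1).** In every real Hilbert space, (1.1) is locally solvable for continuous quasimonotone $T$. Trajectories are unique until they meet $VI(K,T)$, and any two can be re-timed so that their distance does not increase. No dual solution and no weak or uniform continuity is needed.
- **Converse (Theorem 3.2).** In $\mathbb R^d$, the continuous semiflows satisfying (1.2) are exactly those that follow a hierarchy of at most $d$ regular quasimonotone cone fields (Definition 2.3) away from their rest points. Each level is posed on the dual solution set of the preceding one. Thus the bilevel pattern of [21] arises from the metric condition (1.2) alone.
- **Discretization (Theorem 3.3).** As long as $T$ is bounded along the iterates, the self-adaptive Tseng step used in [21] obeys a square-root error bound that does not involve the modulus of continuity of $T$.

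To our knowledge, these results are new for non-Lipschitz quasimonotone operators outside the monotone and gradient cases. They concern the dynamics and do not assert convergence as $t\to\infty$, which already fails for a rotation.

Section 2 fixes the terminology. Section 3 contains the theorems and their proofs. Section 4 gives examples, including those that show the need for our restrictions, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_K$ for the metric projection. The normal cone is $N_K(x)=\{\xi:\langle\xi,y-x\rangle\le0\ \forall y\in K\}$, and its polar is the tangent cone $\mathcal T_K(x)$. Cones contain $0$. A convex cone is *pointed* if it contains no line.

**Definition 2.1.** A possibly set-valued operator $A$ is *quasimonotone* if, for all $\xi\in A(x)$ and $\eta\in A(y)$,
$$\langle\eta,x-y\rangle>0\ \Longrightarrow\ \langle\xi,x-y\rangle\ge0 .$$
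An *$A$-curve* is a locally absolutely continuous curve $u$ with $-\dot u\in A(u)$ almost everywhere. A *trajectory* of $T$ is a $(T+N_K)$-curve in $K$.

If $T$ is quasimonotone on $K$, then so is
$$A_T(x)=\{\lambda Tx+\nu:\lambda\ge0,\ \nu\in N_K(x)\},\qquad x\in K.$$
Indeed, $\eta\in A_T(y)$ and $\langle\eta,x-y\rangle>0$ force $\langle Ty,x-y\rangle>0$. Then both $Tx$ and the elements of $N_K(x)$ have nonnegative inner product with $x-y$. Every trajectory of $T$ is an $A_T$-curve.

**Definition 2.2.** A *semiflow* on $K$ is a jointly continuous map $\Phi:[0,\infty)\times K\to K$ with $\Phi_0=I$ and $\Phi_{s+t}=\Phi_s\Phi_t$. Its *rest set* is the closed set $Z=\{x:\Phi_tx=x\ \forall t\ge0\}$. A set $C$ is *invariant* if $\Phi_tC\subset C$ for all $t\ge0$.

**Definition 2.3.** Let $C\subset\mathbb R^d$ be closed and convex, let $L$ be the linear space parallel to its affine hull, and let $U$ be relatively open in $C$. A *regular field* on $(C,U)$ is a quasimonotone operator $A:U\rightrightarrows L$ such that:

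1. the graph of $A$ is closed in $U\times L$;
2. each $A(x)$ is a pointed convex cone, different from $\{0\}$, that contains $N_C(x)\cap L$.

Its *dual solution set* is
$$S_D(A)=\{y\in C:\langle\xi,x-y\rangle\ge0\ \ \forall x\in U,\ \xi\in A(x)\}.$$
A semiflow *follows* $A$ if every compact piece of orbit lying in $U$ is rectifiable and its arc-length parametrization is an $A$-curve.

The model is $A_T$ on $K\setminus VI(K,T)$, for continuous quasimonotone $T$ and $K$ with nonempty interior. Cone-valued quasimonotone operators of a similar kind are studied in [2]. If a semiflow follows $A$, then the distance to any point of $S_D(A)$ is nonincreasing along orbits in $U$.

**Lemma 2.1** ([5, Theorem 3.1]). *For $g\in H$ and $x\in K$, the inclusion $-\dot u\in g+N_K(u)$, $u(0)=x$, has a solution on $[0,\infty)$ with $\|\dot u\|\le\|g\|$ almost everywhere.*

**Lemma 2.2** (viability and convergence theorems, [1]). *Let $K\subset\mathbb R^d$. Let $F:K\rightrightarrows\mathbb R^d$ be bounded, with closed graph and nonempty convex values, and let $-F(x)$ meet $\mathcal T_K(x)$ for every $x\in K$. Then every point of $K$ starts an $F$-curve $[0,\infty)\to K$. Locally uniform limits of such curves are $F$-curves.*

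For $Q\subset\mathbb R^d$, put
$$D(Q)=\{v:\langle\xi,v\rangle<0\ \ \forall\xi\in Q\setminus\{0\}\}.$$
The first two facts below are standard consequences of separation. The third follows from compactness of the unit sphere.

**Lemma 2.3.**

*(i) A closed convex cone $Q$ is pointed if and only if $D(Q)\ne\emptyset$. In that case $D(Q)$ is open, and $Q=\{\xi:\langle\xi,v\rangle\le0\ \forall v\in D(Q)\}$.*

*(ii) If $K\subset\mathbb R^d$ has nonempty interior and $v\in D(N_K(x))$, then $x+tv\in K$ for all small $t>0$.*

*(iii) Let $A$ have closed graph, with values that are cones or subsets of the unit sphere. If $v\in D(A(x))$, then $v\in D(A(x'))$ for all $x'$ near $x$.*

## 3. Main Results

We first state the hypotheses and the iteration to be compared with (1.1). We then treat generation, the converse and discretization in turn.

**Assumption 3.1.**

$(A_1)$ $K$ is a nonempty closed convex subset of a real Hilbert space $H$.

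$(A_2)$ $T:K\to H$ is norm continuous and quasimonotone.

$(A_3)$ For the algorithm only, $T$ is defined and continuous on all of $H$.

**Algorithm 3.1** (self-adaptive Tseng iteration with perturbations).

**Initialization:** Choose $w_0\in K$, $\mu\in(0,1)$, $\tau_0>0$ and $q_n\ge0$.

**Step 1:** Compute
$$y_n=P_K(w_n-\tau_nTw_n),\qquad z_n=y_n-\tau_n(Ty_n-Tw_n).$$

**Step 2:** With the quotient read as $+\infty$ when $Tw_n=Ty_n$, set
$$\tau_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Tw_n-Ty_n\|},\ \tau_n+q_n\Big\}.$$

**Step 3:** Set $w_{n+1}=z_n+\varepsilon_n$ with $\varepsilon_n\in H$, and return to Step 1.

**Remark 3.1.** The algorithm is not new. It is Tseng's method [23] with the step-size rule of [16, 21]. The vectors $\varepsilon_n$ are arbitrary, so they may contain one or several truncated inertial terms. We measure the discretization by
$$h=\tau_0+\sum_nq_n+\sum_n\|\varepsilon_n\|,$$
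which we assume finite. No positive lower bound on $\tau_n$ is assumed.

The next lemma is the basic comparison principle. Using two time variables is familiar from semigroup theory [7]. Here quasimonotonicity decides which of the two clocks advances.

**Lemma 3.1.** *Let $A$ be quasimonotone, and let $u,v$ be $A$-curves on $J=[0,R]$ or $J=[0,\infty)$. There are nondecreasing functions $\sigma,\theta:J\to J$ with $\sigma(r)+\theta(r)=r$ such that*
$$r\longmapsto\|u(\sigma(r))-v(\theta(r))\|$$
*is nonincreasing. In particular, $\sigma$ and $\theta$ are $1$-Lipschitz.*

*Proof.* The unbounded case follows by concatenation, so let $J=[0,R]$. Divide $J$ into intervals of length $\delta=R/N$. Let $\omega_N$ be the largest oscillation of $u$ or $v$ on one of them. Then $\omega_N\to0$.

We build a staircase path from $(0,0)$. Suppose it has reached a grid point $(s,t)$ with $s+t<R$. Call $p\in[s,s+\delta]$ *good* if $\dot u(p)$ exists and $-\dot u(p)\in A(u(p))$.

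*Case 1: for every good $p$ there is $q\in[t,t+\delta]$ with $\langle\dot u(p),u(p)-v(q)\rangle\le0$.* Then
$$\langle\dot u(p),u(p)-v(t)\rangle\le\omega_N\|\dot u(p)\|$$
for almost every $p\in[s,s+\delta]$. We move to $(s+\delta,t)$.

*Case 2: some good $p$ satisfies $\langle-\dot u(p),v(q)-u(p)\rangle>0$ for all $q\in[t,t+\delta]$.* Quasimonotonicity gives $\langle\dot v(q),v(q)-u(p)\rangle\le0$ for almost every such $q$. Hence
$$\langle\dot v(q),v(q)-u(s)\rangle\le\omega_N\|\dot v(q)\|.$$
We move to $(s,t+\delta)$.

Parametrize the staircase as $(\sigma_N(r),\theta_N(r))$, where $r$ is the sum of the coordinates. On any subinterval of $J$, the function $\|u\circ\sigma_N-v\circ\theta_N\|^2$ increases by at most
$$2\omega_N\int_0^R(\|\dot u\|+\|\dot v\|).$$
The functions $\sigma_N,\theta_N$ are nondecreasing and $1$-Lipschitz. The limit of a uniformly convergent subsequence has the required properties. $\square$

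**Lemma 3.2.** *Assume $(A_1)$ and $(A_2)$. If $x_n\in K$, $x_n\rightharpoonup x$ and $\|Tx_n\|\le G$, then $\liminf_n\langle Tx_n,x_n-x\rangle\ge0$.*

*Proof.* Otherwise, after passing to a subsequence, $\langle Tx_n,x-x_n\rangle\ge c>0$ for all $n$. Fix $k$. By weak convergence, $\langle Tx_k,x_n-x_k\rangle>0$ for large $n$, and therefore $\langle Tx_n,x_k-x_n\rangle\le0$.

By Mazur's lemma, some convex combination $y$ of finitely many $x_k$ satisfies $G\|x-y\|<c$. For large $n$ we have $\langle Tx_n,y-x_n\rangle\le0$. Thus $\langle Tx_n,x-x_n\rangle\le G\|x-y\|<c$, a contradiction. $\square$

**Lemma 3.3.** *Assume $(A_1)$ and $(A_2)$. Let $u_n:[0,b]\to K$ be absolutely continuous, with*
$$-\dot u_n\in Tu_n+g_n+N_K(u_n)\quad\text{almost everywhere}.$$
*Suppose that $u_n(0)\to x$, that $g_n\to0$ uniformly, and that $\dot u_n$ and $Tu_n$ are uniformly bounded. Then a subsequence converges uniformly to a trajectory starting at $x$.*

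*Proof.* Along a subsequence, $\dot u_n$ converges weakly in $L^2(0,b;H)$. So there is a Lipschitz curve $u$ with $u(0)=x$ and $u_n(t)\rightharpoonup u(t)\in K$ for every $t$. The definition of $N_K$ gives
$$\tfrac12\|u_n(t)-u(t)\|^2\le\tfrac12\|u_n(0)-x\|^2-\int_0^t\langle Tu_n+g_n+\dot u,\ u_n-u\rangle .$$
The integrands are uniformly bounded. By Lemma 3.2, their lower limit is nonnegative almost everywhere. Fatou's lemma yields $u_n(t)\to u(t)$ in norm, and equicontinuity makes the convergence uniform.

For $y\in K$ and $s<t$ we also have
$$\tfrac12\|u_n(t)-y\|^2-\tfrac12\|u_n(s)-y\|^2\le\int_s^t\langle Tu_n+g_n,\ y-u_n\rangle .$$
Pass to the limit by dominated convergence, and differentiate at a point where $\dot u$ exists. This gives $\langle-\dot u-Tu,y-u\rangle\le0$ for every $y\in K$, which is (1.1). $\square$

**Theorem 3.1** (generation). *Assume $(A_1)$ and $(A_2)$.*

*(i) Every $x\in K$ starts a trajectory on some interval $[0,b]$ with $b>0$. If $T$ has at most linear growth, in particular if it is uniformly continuous, then trajectories extend to $[0,\infty)$.*

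*(ii) Two trajectories with the same initial point coincide until they first meet $VI(K,T)$.*

*(iii) For trajectories $u,v$ on a common interval $[0,R]$ or $[0,\infty)$, there are nondecreasing $\sigma,\theta\ge0$ with $\sigma(r)+\theta(r)=r$ such that $\|u(\sigma(r))-v(\theta(r))\|$ is nonincreasing.*

*(iv) If $T$ has at most linear growth and $VI(K,T)=S_D$, then the trajectories form an asynchronously nonexpansive semiflow on $K$.*

*Proof.* (i) Choose $\rho,G>0$ such that $\|T\|\le G$ on $K\cap\bar B(x,\rho)$, and put $b=\rho/G$. Fix $n$. Starting at $s_0=0$ from $x$, use Lemma 2.1 to solve
$$-\dot u_n\in Tu_n(s_k)+N_K(u_n)$$
until the first time $s_{k+1}$ at which $\|Tu_n(s_{k+1})-Tu_n(s_k)\|=1/n$, or until time $b$. The curve has speed at most $G$, so it stays in the ball.

Only finitely many updates occur. Otherwise $u_n(s_k)$ would converge as $k\to\infty$, contradicting continuity of $T$ at the limit. Lemma 3.3 now gives a trajectory on $[0,b]$.

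Along any trajectory, both $\dot u$ and $-\dot u$ lie in $\mathcal T_K(u)$ at almost every time. Hence $\dot u$ is orthogonal to $N_K(u)$, and Moreau's decomposition gives
$$\dot u=V(u),\qquad V(x):=P_{\mathcal T_K(x)}(-Tx). \tag{3.1}$$
In particular $\|\dot u\|\le\|Tu\|$. Under linear growth, Gronwall's inequality bounds the speed on bounded time intervals. A trajectory then has a limit at any finite endpoint and can be continued. Uniform continuity on a convex set implies linear growth by Vanderbei's inequality.

(iii) Apply Lemma 3.1 to $A_T$.

(ii) It suffices to prove local uniqueness from $x\notin VI(K,T)$. The solution set is closed, so two trajectories $u,v$ from $x$ avoid it on some interval $[0,R]$. By (iii), $u\circ\sigma=v\circ\theta=:\gamma$. Changing variables in (3.1) gives
$$\int_0^rV(\gamma)\,\sigma'=\gamma(r)-x=\int_0^rV(\gamma)\,\theta'\qquad(0\le r\le R).$$
The field $V$ vanishes only on $VI(K,T)$. Hence $\sigma'=\theta'$ almost everywhere, so $\sigma(r)=\theta(r)=r/2$. Thus $u=v$ on $[0,R/2]$.

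(iv) For $y\in S_D$, every trajectory satisfies $\langle\dot u,u-y\rangle\le0$. A trajectory that reaches $S_D$ therefore stays at the point reached. With (i) and (ii), this gives global existence and uniqueness, and hence the semigroup law. Continuity follows from Gronwall's bound, Lemma 3.3 and uniqueness. Finally, (iii) gives (1.2). $\square$

When the orbits are already known to be absolutely continuous, the converse is short.

**Corollary 3.1.** *Assume $(A_1)$, and let $\Phi$ be a semiflow on $K$ with locally absolutely continuous orbits. Put $A^0x=\lim_{t\downarrow0}(x-\Phi_tx)/t$ wherever the limit exists. Then $\Phi$ satisfies (1.2) if and only if $A^0$ is quasimonotone.*

*Proof.* The orbits are $A^0$-curves, so sufficiency follows from Lemma 3.1. If $A^0$ is not quasimonotone, there are $x,y$ with $a=\langle A^0x,y-x\rangle>0$ and $a'=\langle A^0y,x-y\rangle>0$. Then
$$\|\Phi_sx-\Phi_ty\|^2=\|x-y\|^2+2sa+2ta'+o(s+t),$$
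which contradicts (1.2) for small $r$. $\square$

We now drop all regularity of the orbits beyond continuity. The generator must then be built without differentiating, and rectifiability must be proved. Lemmas 3.4–3.6 use the following hypothesis.

**Assumption 3.2.** The set $K\subset\mathbb R^d$ is closed and convex with nonempty interior, and $\Phi$ is a semiflow on $K$ satisfying (1.2), with rest set $Z$.

For $y\in K$, let $A(y)$ be the set of vectors $\eta$ with the following property:
$$\|\cdot-y\|\text{ is nonincreasing along every piece of orbit in }\{x:\langle\eta,x-y\rangle>0\}. \tag{3.2}$$

**Lemma 3.4.** *The operator $A$ has closed graph, and $A(y)$ is a convex cone containing $N_K(y)$. Moreover, $A(x_0)\ne\{0\}$ for every $x_0\in K\setminus Z$.*

*Proof.* For $\eta\in N_K(y)$, the open set in (3.2) misses $K$, so $\eta\in A(y)$. The open set associated with $\eta+\eta'$ is covered by those associated with $\eta$ and $\eta'$. Monotonicity along a curve is a local property, so $A(y)$ is a convex cone. A compact piece of orbit in the open set associated with $(y,\eta)$ also lies in those associated with all nearby pairs. This proves that the graph is closed.

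Let $x_0\notin Z$, and choose a ball $B=\bar B(x_0,\lambda)$ disjoint from $Z$. The radial projection $P_B$ maps $K$ into $K\cap B$. By Brouwer's theorem, for each $k$ there is $a_k\in K\cap B$ with
$$a_k=P_B(p_k),\qquad p_k:=\Phi_{1/k}a_k .$$
Pass to a subsequence with $a_k\to y$. By continuity, the arcs $\{\Phi_ra_k:0\le r\le1/k\}$ shrink to $y$.

If $p_k=a_k$ infinitely often, these arcs are entire periodic orbits. Then $\Phi_ty=y$ for all $t$, which is impossible because $y\in B$. So for large $k$ we have $p_k\notin B$, and
$$\|a_k-x_0\|=\lambda,\qquad p_k=a_k+c_k(a_k-x_0)\quad\text{with }c_k>0 .$$

We claim that $x_0-y\in A(y)$. Let $\gamma:[0,t]\to K$ be a piece of orbit with $\langle x_0-y,\gamma(s)-y\rangle>0$ throughout. For large $k$ the same inequality holds with $a_k$ in place of $y$. Consequently
$$\|\gamma(s)-a_k\|<\|\gamma(s)-p_k\|\qquad(0\le s\le t). \tag{3.3}$$
For such $k$, define the continuous function
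$$m(s)=\min_{0\le r\le1/k}\|\gamma(s)-\Phi_ra_k\| .$$
Let $s^*$ be the largest $s\in[0,t]$ with $m(s)\le m(0)$. Let $r^*$ be the largest minimizer in the definition of $m(s^*)$. By (3.3), $r^*<1/k$.

Suppose $s^*<t$, and take $0<\delta\le\min\{t-s^*,1/k-r^*\}$. Apply (1.2) to $\gamma(s^*)$ and $\Phi_{r^*}a_k$. It gives $s'\in[0,\delta]$ such that
$$\|\gamma(s^*+s')-\Phi_{r^*+\delta-s'}a_k\|\le m(s^*).$$
If $s'>0$, this contradicts the choice of $s^*$. If $s'=0$, it contradicts the choice of $r^*$. Hence $m(t)\le m(0)$. Letting $k\to\infty$ gives $\|\gamma(t)-y\|\le\|\gamma(0)-y\|$, which proves the claim.

Thus $A(y)$ contains a unit vector for some $y$ at distance $\lambda$ from $x_0$. Let $\lambda\to0$ and use closedness of the graph. $\square$

Put
$$U=\{x\in K\setminus Z:A(x)\text{ is pointed}\}.$$
By Lemma 2.3, $U$ is relatively open in $K$, and
$$x\in U,\ v\in D(A(x))\ \Longrightarrow\ x+tv\in U\text{ and }v\in D(A(x+tv))\text{ for small }t>0. \tag{3.4}$$

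**Lemma 3.5.** *Let $x\in U$, $y\in K$ and $\eta\in A(y)$. Then*
$$\langle\eta,x-y\rangle>0\ \Longrightarrow\ \langle\xi,x-y\rangle\ge0\quad\text{for all }\xi\in A(x). \tag{3.5}$$
*The restriction $A|_U$ is a regular field on $(K,U)$, and $\Phi$ follows it.*

*Proof.* For $x\in U$, let $E(x)$ be the set of limits of normalized chords
$$\frac{p_n-p_n'}{\|p_n-p_n'\|},\qquad p_n\to x,\quad p_n'=\Phi_{t_n}p_n\ne p_n,\quad t_n\to0 .$$
This set is nonempty because $x\notin Z$. A diagonal argument shows that $E$ has closed graph over $U$.

Suppose $\eta\in A(y)$ and $\langle\eta,x-y\rangle>0$. For large $n$, (3.2) gives
$$0\le\|p_n-y\|^2-\|p_n'-y\|^2=\langle p_n-p_n',\ p_n+p_n'-2y\rangle .$$
Normalizing and passing to the limit, we obtain
$$\langle\xi,x-y\rangle\ge0\quad\text{for all }\xi\in E(x). \tag{3.6}$$

Let $Q$ be the closed convex cone generated by $E(x)\cup N_K(x)$. We show that $Q=A(x)$.

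Take $v\in D(A(x))$ and $y=x+tv$ as in (3.4). By Lemma 3.4 there is a nonzero $\eta\in A(y)$, and it satisfies $\langle\eta,x-y\rangle>0$. So (3.6) gives $\langle\xi,v\rangle\le0$ for all $\xi\in E(x)$. By Lemma 2.3(i), $E(x)\subset A(x)$. Hence $Q\subset A(x)$.

Suppose that $\eta\in A(x)\setminus Q$. Separate $\eta$ from $Q$, and add to the separating vector a small multiple of an element of $D(A(x))$. This gives $v\in D(Q)$ with $\langle\eta,v\rangle>0$. By Lemma 2.3(ii) and (iii), for small $t>0$ the point $x'=x+tv$ lies in $U$, and $\langle\xi',v\rangle<0$ for all $\xi'\in E(x')$. But $\langle\eta,x'-x\rangle>0$, so (3.6) at $x'$ gives $\langle\xi',v\rangle\ge0$. This contradiction proves $Q=A(x)$.

The inequality in (3.6) also holds for $\xi\in N_K(x)$, so (3.5) follows. Together with Lemma 3.4, it shows that $A|_U$ is a regular field.

Finally, let $\gamma$ be an orbit with $\gamma(t_0)=x\in U$, and take $v\in D(A(x))$. Since $E(x)$ is a compact set of unit vectors in $A(x)$, there is $c>0$ such that
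$$\langle\gamma(t)-\gamma(s),v\rangle\ge c\,\|\gamma(t)-\gamma(s)\|$$
for all $s<t$ near $t_0$. Summing over partitions shows that $\gamma$ is rectifiable near $t_0$. Hence compact pieces of orbit in $U$ are rectifiable.

Their arc length is a continuous and strictly increasing function of time, because $U$ contains no rest point. At almost every point, the negative of the unit tangent is therefore a limit of normalized chords. So it belongs to $E$, and hence to $A$. $\square$

The next lemma shows that the remaining moving points form a further level.

**Lemma 3.6.** *Let $\Gamma=S_D(A|_U)$. Then $\Gamma$ is closed, convex and invariant, and $U=K\setminus(\Gamma\cup Z)$. Either $\Gamma\subset Z$ or $\dim\Gamma<d$.*

*Proof.* Closedness and convexity are clear. If $y\in U$, take $v\in D(A(y))$ and $x=y+tv$ as in (3.4). A nonzero $\xi\in A(x)$ satisfies $\langle\xi,x-y\rangle<0$. Thus $U\cap\Gamma=\emptyset$.

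Now let $y\in K\setminus(U\cup Z)$. There is $\eta\ne0$ with $\pm\eta\in A(y)$. Put $\Pi=y+\eta^\perp$. By (3.5),
$$\langle\xi,x-y\rangle\ge0\qquad(x\in U\setminus\Pi,\ \xi\in A(x)). \tag{3.7}$$
Suppose that this inequality fails for some $x\in U\cap\Pi$ and $\xi\in A(x)$. Choose $s\in(0,1)$ so small that $w=x+s(y-x)\in U$. Then $w\in\Pi$ and $\langle\xi,w-x\rangle>0$. Since $D(A(w))$ is nonempty and open, it contains a vector $v$ with $\langle\eta,v\rangle\ne0$.

For small $t>0$, the point $x'=w+tv$ lies in $U\setminus\Pi$ and satisfies $\langle\xi,x'-x\rangle>0$. Take a nonzero $\xi'\in A(x')$. By (3.5) and (3.7),
$$\langle\xi',x'-x\rangle\ge0,\qquad\langle\xi',x'-y\rangle\ge0 .$$
A convex combination gives $t\langle\xi',v\rangle=\langle\xi',x'-w\rangle\ge0$, contrary to (3.4). Hence $y\in\Gamma$, and $U=K\setminus(\Gamma\cup Z)$.

If $\Gamma$ were not invariant, some orbit would start at a point $y\in\Gamma$ and lie outside $\Gamma$ at all small positive times. Since $y\notin Z$ and $Z$ is closed, it would lie in $U$ at those times. Its distance to $y$ would then be nonincreasing, and hence zero. This is a contradiction.

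Finally, suppose that $\Gamma\not\subset Z$ and that $\Gamma$ has nonempty interior. The interior is dense in $\Gamma$, so $\Gamma\setminus Z$ contains a closed ball. Cover the unit sphere by finitely many caps $\{\eta:\langle\eta,e_j\rangle\ge1/2\}$ with $\|e_j\|=1$. Let $Y_j$ consist of those $y$ in the ball for which $\pm\eta\in A(y)$ for some $\eta$ in the $j$th cap. The sets $Y_j$ are closed and cover the ball, so one of them has an interior point $x$.

For small $t>0$, both points $y_\pm=x\pm te_j$ belong to $Y_j$. Each therefore has a vector $\eta_\pm\in A(y_\pm)$ with $\langle\eta_\pm,x-y_\pm\rangle>0$. By (3.2), for small $s$,
$$2\|\Phi_sx-x\|^2+2t^2=\|\Phi_sx-y_+\|^2+\|\Phi_sx-y_-\|^2\le2t^2 .$$
Hence $x\in Z$, a contradiction. $\square$

**Theorem 3.2** (multilevel converse). *Let $K\subset\mathbb R^d$ be nonempty, closed and convex, and let $\Phi$ be a semiflow on $K$ with rest set $Z$. The following are equivalent.*

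*(a) $\Phi$ is asynchronously nonexpansive.*

*(b) There are closed convex invariant sets*
$$K=K_0\supset K_1\supset\dots\supset K_m,\qquad0\le m\le d,$$
*with $\dim K_0>\dots>\dim K_{m-1}$ and $K_m\subset Z$, where $K_m$ may be empty, such that the following holds. For each $i<m$, the semiflow follows a regular field $A_i$ on $(K_i,U_i)$, where*
$$U_i=K_i\setminus(K_{i+1}\cup Z),\qquad K_{i+1}=S_D(A_i).$$

*Proof.* (a)$\Rightarrow$(b). If $K\subset Z$, take $m=0$. Otherwise $\dim K\ge1$. Working in the affine hull of $K$, Lemmas 3.4–3.6 provide $A_0$ and $K_1=\Gamma$. If $K_1\subset Z$, stop. If not, then $1\le\dim K_1<\dim K$, and the restriction of $\Phi$ to $K_1$ again satisfies (1.2). Repeating the construction, we stop after at most $d$ levels.

(b)$\Rightarrow$(a). We first show that, for all $x,y\in K$ and $\delta>0$, there are $s,t\ge0$ with
$$0<s+t\le\delta,\qquad\|\Phi_sx-\Phi_ty\|\le\|x-y\|. \tag{3.8}$$
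If one of the points is at rest, advance only its clock. Otherwise we may assume $x\in U_i$ and $y\in U_j$ with $i\le j$. By invariance and relative openness, the two orbits remain in $U_i$ and $U_j$ for a short time.

If $i<j$, then $y\in S_D(A_i)$, and it suffices to advance $x$. If $i=j$, apply Lemma 3.1 to the arc-length parametrizations of two short initial pieces. This proves (3.8).

Now fix $x,y,r$. Maximize $s+t$ over the nonempty compact set
$$\{(s,t):s,t\ge0,\ s+t\le r,\ \|\Phi_sx-\Phi_ty\|\le\|x-y\|\}.$$
By (3.8) and the semigroup law, the maximum equals $r$. $\square$

The class of fields in Theorem 3.2 cannot be reduced, because every regular field occurs.

**Proposition 3.1.** *Let $A$ be a regular field on $(K,U)$, where $K\subset\mathbb R^d$. Then some asynchronously nonexpansive semiflow on $K$ has rest set $K\setminus U$ and follows $A$.*

*Proof.* Work in the affine hull of $K$. Put $\delta(x)=\min\{1,\operatorname{dist}(x,K\setminus U)\}$. Lemma 2.3 and a partition of unity give a continuous vector field $a$ on $U$ such that
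$$\langle a(x),\xi\rangle\ge\|\xi\|/\delta(x)\qquad(\xi\in A(x)).$$
Set $F(x)=\{\xi\in A(x):\langle a(x),\xi\rangle=1\}$ on $U$, and $F(x)=\{0\}$ elsewhere. The values of $F$ are nonempty, convex and bounded by $\delta(x)$, and its graph is closed.

For $x\in U$ and $0\ne\xi\in A(x)$, write $-\xi=v+\nu$ with $v\in\mathcal T_K(x)$ and $\nu\in N_K(x)$. Then $-v=\xi+\nu\in A(x)$, and $v\ne0$ by pointedness. A positive multiple of $v$ therefore lies in $-F(x)\cap\mathcal T_K(x)$. So Lemma 2.2 applies.

Along an $F$-curve we have $|(\delta\circ u)'|\le\delta\circ u$. Hence curves starting in $U$ stay in $U$, and all others are constant. If $u,v$ start at the same point of $U$, Lemma 3.1 gives $u\circ\sigma=v\circ\theta=\gamma$. Then
$$\sigma(r)=-\int_0^r\langle a(\gamma),\dot\gamma\rangle=\theta(r),$$
so $u=v$. Uniqueness, the Arzelà–Ascoli theorem and Lemma 2.2 show that the $F$-curves form a semiflow. It follows $A$ and has rest set $K\setminus U$. Condition (1.2) holds by Lemma 3.1 for two points of $U$, and trivially for all other pairs. $\square$

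We return to Hilbert space and to Algorithm 3.1. Step 1 gives
$$w_n-z_n=\tau_nTy_n+(w_n-\tau_nTw_n-y_n)\in\tau_nTy_n+N_K(y_n). \tag{3.9}$$
Let $u:[0,b]\to K$ be a trajectory with $u(0)=w_0$. Put $t_0=0$, and let $t_{n+1}$ be the least $t\in[t_n,b]$ such that
$$\langle w_n-z_n,u(t)-y_n\rangle\le0.$$
If there is no such $t$, put $t_{n+1}=b$. Write $x_n=u(t_n)$.

**Lemma 3.7.** *Under Assumption 3.1, $\|u(t)-y_n\|\le\|x_n-y_n\|$ for $t\in[t_n,t_{n+1}]$. If $t_{n+1}<b$, then*
$$\|z_n-x_{n+1}\|^2\le\|w_n-x_n\|^2+2\|w_n-y_n\|\,\|x_{n+1}-x_n\|+\kappa_n,$$
*where $\kappa_n=\max\{0,\|z_n-y_n\|^2-\|w_n-y_n\|^2\}$.*

*Proof.* On $[t_n,t_{n+1})$ we have $\langle w_n-z_n,u-y_n\rangle>0$. By (3.9) and quasimonotonicity of $A_T$, $\langle\dot u,u-y_n\rangle\le0$ almost everywhere on this interval. This proves the first claim.

If $t_{n+1}<b$, then $\langle w_n-z_n,x_{n+1}-y_n\rangle\le0$. Expanding about $y_n$ and using the first claim gives
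$$\|z_n-x_{n+1}\|^2\le\|x_n-y_n\|^2-2\langle x_{n+1}-y_n,w_n-y_n\rangle+\|z_n-y_n\|^2 .$$
Subtract the identity
$$\|w_n-x_n\|^2=\|x_n-y_n\|^2-2\langle x_n-y_n,w_n-y_n\rangle+\|w_n-y_n\|^2$$
and apply the Cauchy–Schwarz inequality. $\square$

**Theorem 3.3** (discretization). *Let Assumption 3.1 hold. Let $u:[0,b]\to K$ be a trajectory of length $\ell$, with $b>0$ and $u(0)=w_0$, and let $t_n$ be as above.*

*(i) Suppose that $t_n<b$, and that $G\ge1$ bounds $\|Tw_k\|$ and $\|Ty_k\|$ for $k\le n$. Then*
$$\|u(t)-w_n\|\le\Delta:=\sqrt{6G\ell h}+\frac{9Gh}{\sqrt{1-\mu}}\qquad(t_n\le t\le t_{n+1}). \tag{3.10}$$

*(ii) Suppose that $u$ does not meet $VI(K,T)$, and put $G=1+\max_t\|Tu(t)\|$. There is $h_0>0$, depending only on $T,K,u,\mu$, with the following property. If $h\le h_0$, then $t_N=b$ for a first finite index $N$, and (3.10) holds for all $n<N$.*

*Proof.* (i) Put $\bar\tau=\tau_0+\sum q_k$. Then $0<\tau_k\le\bar\tau\le h$. For the indices under consideration,
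$$\|z_k-y_k\|\le2G\tau_k,\qquad\|z_k-y_k\|\le\mu\frac{\tau_k}{\tau_{k+1}}\|w_k-y_k\| . \tag{3.11}$$
With $\tau_{-1}=0$ and $\varepsilon_{-1}=0$, we also have
$$\|w_k-y_k\|\le\operatorname{dist}(w_k,K)+G\tau_k\le2G\tau_{k-1}+\|\varepsilon_{k-1}\|+G\tau_k\le3Gh. \tag{3.12}$$

By (3.11), $\kappa_k>0$ is possible only when $\tau_{k+1}<\mu\tau_k$. For such $k$,
$$(1-\mu)\tau_k\le\tau_k+q_k-\tau_{k+1}.$$
The right-hand sides are nonnegative for every $k$, and their sum is at most $h$. Therefore
$$\sum_{k<n}\kappa_k\le\frac{4G^2h^2}{1-\mu}. \tag{3.13}$$

Put $\alpha_k=\|w_k-x_k\|$ and $\beta_k=6Gh\|x_{k+1}-x_k\|+\kappa_k$. We have $\alpha_0=0$, and Lemma 3.7 gives $\alpha_{k+1}\le(\alpha_k^2+\beta_k)^{1/2}+\|\varepsilon_k\|$ for $k<n$. By induction and the triangle inequality in $\mathbb R^2$,
$$\alpha_n\le\Big(\sum_{k<n}\beta_k\Big)^{1/2}+\sum_{k<n}\|\varepsilon_k\|\le\sqrt{6G\ell h}+\frac{2Gh}{\sqrt{1-\mu}}+h. \tag{3.14}$$
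For $t\in[t_n,t_{n+1}]$, Lemma 3.7 and (3.12) give $\|u(t)-w_n\|\le\alpha_n+6Gh$. This proves (3.10).

(ii) The arc $u([0,b])$ is compact and contains no solution. By continuity, there is $\delta>0$ such that every point $p$ of the arc has the following two properties:

- $\|Tx\|\le G$ for all $x\in B(p,\delta)$;
- for some $\bar y\in K$ and $c>0$, $\langle Tx,x-\bar y\rangle\ge c$ for all $x\in B(p,\delta)$.

Choose $h_0$ so that $\Delta+3Gh<\delta$ whenever $h\le h_0$.

We verify the hypothesis of (i) by induction, as long as $t_n<b$. Estimate (3.14) uses the bounds on $T$ only for $k<n$. It places $w_n$ in $B(x_n,\delta)$, so $\|Tw_n\|\le G$. Then (3.12) holds for $k=n$ and places $y_n$ in the same ball, so $\|Ty_n\|\le G$.

It remains to exclude the case that $t_n<b$ for all $n$. In that case $x_n$ converges to a point $p$ of the arc, and $w_n,y_n\in B(p,\delta)$ for large $n$. Take the corresponding $\bar y$ and $c$. By (3.9), for large $n$,
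$$\begin{aligned}\|z_n-\bar y\|^2&=\|w_n-\bar y\|^2-2\langle w_n-z_n,y_n-\bar y\rangle+\|z_n-y_n\|^2-\|w_n-y_n\|^2\\&\le\|w_n-\bar y\|^2-2c\tau_n+\kappa_n .\end{aligned}$$
The iterates are bounded, and $\kappa_n$ and $\|\varepsilon_n\|$ are summable. Hence $\sum\tau_n<\infty$. By (3.11) and (3.12), $w_n$ and $y_n$ converge to a common limit, so $\|Tw_n-Ty_n\|\to0$.

The projection inequality now gives, for large $n$,
$$\|w_n-y_n\|\,\|y_n-\bar y\|\ge\tau_n\langle Tw_n,y_n-\bar y\rangle\ge c\tau_n/2 .$$
Thus the quotient in Step 2 eventually exceeds $\tau_n$. The positive sequence $\tau_n$ is then eventually nondecreasing, which contradicts its summability. $\square$

## 4. Examples

The first example shows that Theorem 3.1 cannot be reduced to the monotone or Lipschitz theory by rescaling the operator. The others concern the restrictions and the sharpness of our results.

**Example 4.1** (a nowhere differentiable direction field). Let
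$$g(x,\zeta)=\zeta+x^2+\tfrac12\sum_{k\ge1}32^{-k}\sin(16^k\zeta+4^kx).$$
Then $g$ is $C^1$, $\frac12\le g_\zeta\le\frac32$ and $g_{xx}\ge\frac32$. The equation $z=g(x,\zeta)$ defines a $C^1$ function $\zeta(x,z)$, and $-\zeta$ has convex sublevel sets. The operator
$$T(x,z)=\big(g_x(x,\zeta(x,z)),\,-1\big)$$
is a positive multiple of $\nabla(-\zeta)$. So it is continuous and quasimonotone on $\mathbb R^2$.

If a lacunary Fourier series is differentiable at one point, then its coefficients times their frequencies tend to zero [13, Chapter V]. The function $g_x(x,\cdot)$ has amplitude $8^{-k}/2$ at frequency $16^k$, so it is nowhere differentiable. Hence the direction of $T$ is nowhere differentiable. Monotone maps [19] and locally Lipschitz maps are differentiable almost everywhere on open sets. Therefore no positive rescaling of $T$ is of either type on any open set.

**Example 4.2** (uniqueness can fail at a solution). On $\mathbb R$, the operator $Tx=\sqrt{|x|}$ is uniformly continuous and quasimonotone. Both $u(t)=0$ and $u(t)=-t^2/4$ are trajectories from $0\in VI(\mathbb R,T)\setminus S_D$. Thus the restriction in Theorem 3.1(ii) is necessary.

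**Example 4.3** ($d$ levels can be needed). On $\mathbb R^d$, move the first coordinate to zero at unit speed, then the second, and so on. This is a semiflow with $Z=\{0\}$. It satisfies Theorem 3.2(b) with
$$K_i=\{x_1=\dots=x_i=0\},\qquad A_i(x)=\{\lambda x_{i+1}e_{i+1}:\lambda\ge0\},$$
where $e_1,\dots,e_d$ is the standard basis.

In any representation as in (b), the set $U_0$ is dense. It cannot meet $\{x_1=0\}$, because closedness of the graph would put both $e_1$ and $-e_1$ in one cone. For $d\ge2$ this forces $K_1=\{x_1=0\}$. Induction gives $m=d$.

**Example 4.4** (the converse fails in infinite dimensions). On $H=L^2(0,1)$, put
$$\Phi_tx=x\,\mathbf 1_{(a,1)},\qquad\text{where }\int_0^ax^2=\min\{t,\|x\|^2\}.$$
The result does not depend on the choice of $a$, and the semigroup law holds. With $a$ chosen for $(t,x)$,
$$\|\Phi_tx-\Phi_{t'}y\|\le\|x-y\|+\Big|\int_0^ay^2-\min\{t',\|y\|^2\}\Big|^{1/2},$$
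which proves joint continuity.

For $r\le\|x\|^2+\|y\|^2$, choose $a$ with $\int_0^a(x^2+y^2)=r$. Truncating both functions at this $a$ proves (1.2). For larger $r$, both orbits can be run to $0$.

However, $\|\Phi_tx-\Phi_sx\|=|t-s|^{1/2}$ for $s,t\le\|x\|^2$. So no nonconstant piece of any orbit is rectifiable, and none can be reparametrized as an $A$-curve of any operator $A$. This contrasts with Kōmura's theorem [15], by which a nonexpansive semigroup on a Hilbert space has a densely defined generator.

**Example 4.5** (the order $\sqrt h$ is optimal). Let $K=H=\mathbb R\times\mathbb C$, viewed as $\mathbb R^3$, and let $0<h\le\mu^2$. Consider the monotone operator and the starting point
$$T(s,z)=(-1,\ iz/\sqrt h),\qquad w_0=(0,\sqrt h).$$
The trajectory $u(t)=(t,\sqrt h\,e^{-it/\sqrt h})$ has length $2\sqrt2$ on $[0,2]$.

Take $\tau_0=h$, $q_n=0$ and $\varepsilon_n=0$. The quotient in Step 2 is at least $\mu\sqrt h\ge h$, so $\tau_n=h$ for all $n$. Direct computation gives
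$$w_n=\big(nh,\ \sqrt h\,(1-h-i\sqrt h)^n\big),$$
and $G=2$ is admissible. Since $|1-h-i\sqrt h|^2=1-h+h^2$, the iterate with $n=\lceil1/h\rceil$ is at distance at least $(1-e^{-1/2}+o(1))\sqrt h$ from the whole trajectory. Hence the order in Theorem 3.3(i) cannot be improved.

## 5. Conclusion

Quasimonotonicity corresponds to nonexpansiveness up to a change of time. For continuous operators in Hilbert spaces, it gives local existence of trajectories and uniqueness up to the solution set. When the operator is bounded along the iterates, it also gives an optimal square-root error bound for the self-adaptive Tseng method. None of these statements needs Lipschitz continuity.

In finite dimensions, the metric property (1.2) characterizes the continuous semiflows that follow a finite hierarchy of regular fields, linked through their dual solution sets. Example 4.4 has, in effect, a continuum of levels. We leave open the description of all asynchronously nonexpansive semiflows in infinite dimensions.
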